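# On Softmax Graph Transformer Depth: Monadic Second-Order Logic without Hard Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many layers a graph transformer needs to express monadic second-order logic (MSO) on graphs of bounded treewidth when its attention stays soft. We consider networks of polylogarithmic width, with polynomially bounded weights and activations, that combine message passing with global softmax heads. The queries and keys of these heads have fixed dimension $h$ and polylogarithmic magnitude. With $p$ bits of precision, the optimal depth on $n$-vertex graphs is
$$\widetilde\Theta\Big(n^{1/(h+3)}+\sqrt{n/p^{h+1}}\Big).$$
The upper bound holds for every MSO property and needs no tree decomposition. The lower bound is unconditional and holds already for connectivity. At logarithmic precision, such attention is therefore no better than a virtual node: both need about $\sqrt n$ layers. In exact arithmetic, virtual nodes and linear attention need about $n^{1/3}$ layers, and each additional head dimension improves the exponent. Our main construction uses a few softmax layers to cancel each other's blur, which turns them into an addressable memory.

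## 1 Introduction

Courcelle's theorem states that every MSO property can be decided in linear time on graphs of bounded treewidth (Courcelle, 1990). Anonymous (2026) recently carried this theorem over to graph transformers. Their networks have $O(n\log n)$ layers, or $O(\log n)$ layers if a balanced tree decomposition is supplied.

Like much of transformer theory, that work defines attention by a softmax and then analyzes its hard limit. A token finds another token through a query and a key of constant dimension, and the correct key wins by a margin of about $n^{-2}$. To imitate this choice, a softmax must scale its logits by a polynomial in $n$. Architectures that normalize their queries and keys at a moderate temperature exclude such scaling. We therefore ask:

*How deep must a graph transformer be to realize Courcelle's theorem if its heads keep their constant dimension but cannot become hard?*

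We answer this question up to polylogarithmic factors, for every fixed head dimension and every precision from logarithmic to exact. A head with logits in $[-1,1]$ gives all tokens nearly the same weight, so one might expect it to be worth no more than a global average. This is true at logarithmic precision. At higher precision it is false, because depth can be spent to recover information from the small terms of the exponential series.

**Main contributions.**

- We prove a polynomial depth lower bound for transformers with full softmax attention and bounded queries and keys. It uses no complexity assumption and remains valid in exact arithmetic.
- We match it for every MSO property of bounded-treewidth graphs. The main new ingredient is an addressable memory built from heads whose queries and keys lie in $[-1,1]^h$.
- We deduce tight bounds for virtual nodes, linear attention, and transformers without message passing.
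- We show that, with polylogarithmic logits, polylogarithmic depth becomes possible at head dimension $\Theta(\log n/\log\log n)$.

**Structure of the paper.** Sections 2 and 3 cover earlier work and the model. Section 4 states the results with proof sketches, Section 5 draws consequences, and Section 6 discusses limitations. Complete proofs are in Appendix A.

## 2 Related work

**Transformers on graph reasoning tasks.** Our question and tokenization come from Anonymous (2026). Sanford et al. (2024a) and Merrill & Sabharwal (2025) decide connectivity in logarithmic depth with sharp attention. The logarithmic lower bound of Sanford et al. (2024a;b) assumes the one-cycle versus two-cycle conjecture. Bechler-Speicher et al. (2026) study how tokenization affects depth, and Svete et al. (2026) characterize padded transformers by circuit classes. Chen et al. (2024) prove unconditional lower bounds for multi-layer decoders and relate the general encoder case to open circuit lower bounds. Our restriction on queries and keys avoids that obstacle. Yang et al. (2024) simulate hard attention by lowering the temperature, which is the resource we limit.

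**Communication lower bounds.** The closest lower bounds are those of Loukas (2020) for message passing and of Sanford et al. (2024b) for kernelized attention. We combine their communication viewpoint with the long-path instances of Das Sarma et al. (2012) and with the low-rank expansion of the exponential kernel (Greengard & Strain, 1991; Alman & Song, 2023). Cai et al. (2023) and Rosenbluth et al. (2024) compare attention with virtual nodes in terms of approximation and uniform expressivity. We know of no earlier tight depth bound for bounded-logit softmax attention.

**Parallel versions of Courcelle's theorem.** Our graph algorithm adapts the reduction method of Arnborg et al. (1993) and Bodlaender & Hagerup (1998). Jauregui et al. (2025) give a distributed version of Courcelle's theorem. We include our own argument because a token has little memory even when its degree is large. Balancing local against global communication follows Kutten & Peleg (1998).

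## 3 Preliminaries

The notations $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polylogarithmic in $n$, and $n$ is sufficiently large throughout.

**Graphs and logic.** An input is a simple graph $G$ on $[n]$ with vertex labels from a fixed finite set and treewidth at most a fixed $k\ge1$. MSO sentences may quantify over vertices, edges, and sets of either. There is one token for each vertex and one for each edge, so there are $N\le(k+1)n$ tokens. The *token graph* joins each edge token to its two endpoints.

**Transformers.** Every token $z$ has a state $x_z\in\mathbb R^w$, where $w\le n$ is the width. Vertex $i$ with label $\lambda$ starts in state $\pi(i,\lambda)$, and edge $ij$ with $i<j$ starts in state $\pi(i,j)$. The embedding $\pi$ and the weights may depend on $n$, but not on $G$.

An *MLP layer* applies one ReLU network, with a single hidden layer of size $O(w)$, to every state. An *attention layer* adds to $x_z$ the outputs of at most $w$ heads of the form
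$$\frac{\sum_y \exp\langle W_Qx_z,W_Kx_y\rangle\,W_Vx_y}{\sum_y\exp\langle W_Qx_z,W_Kx_y\rangle}.\tag{1}$$
In a *global* layer, $y$ ranges over all tokens. In a *local* layer, it ranges over $z$ and its neighbors in the token graph. Local layers play the role of message passing in GraphGPS (Rampášek et al., 2022). The depth $L$ is the total number of layers.

**Precision.** In the spirit of Sanford et al. (2024b), we require correctness under every rounding scheme. A *$p$-run* is a run in which every state coordinate may be changed by up to $2^{-p}$, initially and after each layer. The case $p=\infty$ is exact arithmetic. A transformer *expresses $\varphi$ at precision $p$* if, in every $p$-run on every input, the first coordinate of vertex 1 ends within $1/3$ of the truth value of $\varphi$.

## 4 Soft attention expresses MSO at polynomial depth

### 4.1 The optimal depth

**Definition 4.1 (Soft transformer).** An *$(h,\beta)$-transformer*, where $1\le\beta\le n^{O(1)}$, satisfies two conditions in all its $p$-runs:

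1. All weights and state coordinates have magnitude $n^{O(1)}$.
2. In every global head, all queries and keys lie in $[-\beta,\beta]^h$.

It is *soft* if $w$ and $\beta$ are polylogarithmic in $n$. We call $h$ its *head dimension*.

Local heads are subject only to the first condition. For $h=0$, a global head computes a uniform average, which is a virtual node.

**Theorem 4.2.** *Fix $k\ge1$, $h\ge0$ and an MSO sentence $\varphi$, and let $2\log_2n\le p\le\infty$. On graphs of treewidth at most $k$, a soft $(h,1)$-transformer expresses $\varphi$ at precision $p$ with depth*
$$\widetilde O\Big(n^{1/(h+3)}+\sqrt{n/p^{h+1}}\Big).\tag{2}$$
*Without local layers, the depth is*
$$\widetilde O\big(n^{1/(h+2)}+n/p^{h+1}\big).\tag{3}$$
*For the properties in Theorem 4.3, both bounds are optimal among soft transformers of head dimension $h$, up to polylogarithmic factors.*

*Proof sketch.* We reduce $\varphi$ to polylogarithmically many computations of minima over connected subgraphs. Each uses $\widetilde O(r)$ local layers to form clusters, leaving $O(n/r)$ clusters that must communicate globally. They do so through the memory of Theorem 4.4. Balancing the two costs gives (2). See Section A.6. □

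### 4.2 Soft attention carries little information

**Theorem 4.3.** *Suppose an $(h,\beta)$-transformer of depth $L$ and width $w$ expresses one of the following at precision $p$:*

1. *connectivity or Hamiltonicity of disjoint unions of cycles;*
2. *2-colorability or existence of a perfect matching in such graphs, for even $n$;*
3. *a certain MSO property of the labels on the fixed path $1,2,\dots,n$.*

*Then*
$$L^2w^2D^{h+1}\log n=\Omega(n)\quad\text{for some}\quad D=O\big(\min\{p,L\log n\}+h\beta^2+\log n\big).$$
*Without local layers, this holds with $L$ in place of $L^2$. The constants depend only on the exponents in Definition 4.1.*

*Proof sketch.* A network of depth $L$ cannot notice errors beyond the first $O(L\log n)$ bits. To the relevant accuracy, a global head is determined by $O(wD^h)$ moments of its keys and values. Two players who exchange these moments can simulate the network on a graph in which their inputs are separated by $\Omega(n/L)$ long paths. See Section A.2. □

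### 4.3 Soft attention implements a memory

In a *memory step of size $M$*, every token may name one cell in $[M]$ to write to and one to read from. Each reader learns whether some token wrote to the cell it reads. Section 4.2 suggests that $T$ layers at precision about $g$ can carry about $Tg^{h+1}$ bits. The next theorem shows that this entire capacity is usable.

**Theorem 4.4.** *For fixed $h$ and $k$ there is a constant $c$ with the following property. If $T,g\ge1$ and $Tg^{h+1}\le n/2$, then a soft $(h,1)$-transformer without local layers performs a memory step of size $Tg^{h+1}$ in $\widetilde O(T+g)$ layers, at every precision $p\ge g\log^cn$. For $g=1$, precision $2\log_2n$ suffices.*

*Proof sketch.* Place queries and keys on a grid with $g^h$ points. Attention then multiplies the array of written values by a Kronecker power $A^{\otimes h}$, where $A$ is a badly conditioned Vandermonde matrix. Inverting this operator directly would take too many tokens or layers. Inverting one coordinate at a time is cheap, but passing the result on blurs all coordinates again.

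We therefore overcorrect. We make $h+1$ transmissions, and between them we apply $A^{-(h+1)}$ once to each coordinate. All these operators commute, and their product is the identity. Each number delivered in this way holds $g$ cells. See Section A.3. □

## 5 Implications for graph transformer design

Table 1 lists the two extreme precision regimes.

*Table 1: Optimal depth for MSO on bounded-treewidth graphs, up to polylogarithmic factors.*

| Architecture | Logarithmic precision | Exact arithmetic |
|---|---|---|
| Local layers with a virtual node or linear attention | $n^{1/2}$ | $n^{1/3}$ |
| Local layers with soft heads of dimension $h$ | $n^{1/2}$ | $n^{1/(h+3)}$ |
| Soft heads of dimension $h$ alone | $n$ | $n^{1/(h+2)}$ |

**Linear attention.** A linear head replaces the exponential in (1) by $\langle\psi(x_z),\psi'(x_y)\rangle$. We assume that the feature maps have polylogarithmic dimension, that their values and Lipschitz constants are $n^{O(1)}$, and that denominators are at least $n^{-O(1)}$.

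**Corollary 5.1.** *If the global heads are linear, the optimal depth in Theorem 4.2, with local layers, is $\widetilde\Theta(n^{1/3}+\sqrt{n/p})$.*

*Proof.* Constant features give a virtual node, so (2) applies with $h=0$. For the lower bound, the players in Lemma A.2 exchange their shares of $\sum_y\psi'(x_y)\otimes(W_Vx_y,1)$ in place of the moments. These are polylogarithmically many numbers, each needed to $O(\min\{p,L\log n\})$ bits. □

**Head dimension.** Larger heads can substitute for larger logits, and we can locate the threshold.

**Corollary 5.2.** *The head dimension needed for soft transformers to express every MSO property of bounded-treewidth graphs in polylogarithmic depth is $\Theta(\log n/\log\log n)$. For constant $h$, polylogarithmic depth and width require $\beta\ge n^{1/(2h+2)-o(1)}$.*

The proof is in Section A.6.

**Structural encodings.** In the third case of Theorem 4.3, the underlying graph never changes. Any encoding of that graph can thus be absorbed into $\pi$. Laplacian eigenvectors, random-walk statistics, and a balanced tree decomposition written into the token features all leave the lower bound intact. The logarithmic-depth construction of Anonymous (2026) depends on being able to *attend along* the decomposition.

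## 6 Discussion & Conclusion

Courcelle's theorem survives the passage from hard to soft attention, at a polynomial cost in depth whose exponent we have determined. The two bounds meet because the information retained by the Taylor expansion of softmax can be read back by the network itself.

**Limitations.** Our results concern expressivity and say nothing about training. The construction is non-uniform, and it stores real coefficients in the positional embedding. Its constants depend on $k$ and $\varphi$ through a well-quasi-ordering argument, and we do not bound them. The exponent $1/(h+3)$ requires polynomially many bits of precision. The lower bound uses polynomially bounded magnitudes and an output margin, and it does not cover networks that exploit one particular rounding rule. For the head dimensions used in practice, it is only of asymptotic interest.

**Future work.** Theorem 4.3 applies to polynomially large $\beta$, but we do not know the optimal depth in that range. Finding it would describe the whole transition from soft to hard attention. It would also be interesting to classify the MSO properties that attain the worst case.

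## AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## Reproducibility statement

The paper contains no experiments. Appendix A gives the proofs and states the published results on which they rely.

## A Appendix

### A.1 Transformer primitives

**Bits.** In our constructions, a token holds polylogarithmically many bits, one per coordinate, and constantly many real registers. The embedding supplies a unique $O(\log n)$-bit identifier, the token's kind and label, and the endpoints of an edge.

The ramp $\operatorname{ReLU}(3x-1)-\operatorname{ReLU}(3x-2)$ restores a bit that is off by at most $1/3$. We apply it to the stored bits in every MLP layer, so their errors never accumulate. Similar ramps compute Boolean gates. Hence polylogarithmically many layers can apply any Boolean circuit of polylogarithmic size to each token. We call this a *circuit step*.

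**Real registers.** Let all numbers have magnitude at most $\Lambda=n^{O(1)}$, and let $E\le n^{O(1)}$.

- A bit $b$ gates a number by $bx=\operatorname{ReLU}(x-2\Lambda(1-b))-\operatorname{ReLU}(-x-2\Lambda(1-b))$.
- A product can be computed with error $2^{-E}$ in $O(E+\log n)$ layers of constant width (Yarotsky, 2017). This follows by scaling and polarization from $x^2=x-\sum_{i\ge1}4^{-i}f^{\circ i}(x)$ on $[0,1]$, where $f(x)=\min\{2x,2-2x\}$.
- Division by $y\in[n^{-O(1)},1]$ with error $2^{-E}$ takes $\widetilde O(E)$ layers. Use the first $O(\log n)$ factors of $1/y=\prod_{i\ge0}(1+(1-y)^{2^i})$, computing each product to $E+O(\log^2n)$ bits.

**Neighbor steps.** A *link* is an edge of the token graph, and each link may hold bits of its own. In a *neighbor step*, every link sees the bits of both its ends, updates its own bits, and sends a string to each end. Every token receives the bitwise OR of the strings sent to it.

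**Lemma A.1.** *A neighbor step takes polylogarithmically many MLP and local layers. Alternatively, it takes polylogarithmically many circuit steps and memory steps of size $n$.*

*Proof.* Each edge token manages its two links. It must read from each endpoint separately and write to each separately.

A uniform local head averages a bit over a neighborhood. The average is $0$ or at least $1/N$, so a ramp recovers the OR. Use one channel $(j,b)$ for each identifier position $j$ and bit $b$. Vertex $i$ sends and listens on all channels $(j,i_j)$. The edge $ii'$ picks a position with $i_j\ne i'_j$, and uses $(j,i_j)$ for $i$ and $(j,i'_j)$ for $i'$. Vertices and edges take turns sending.

With a memory, vertex $i$ and its incident edges instead communicate through cell $i$, one bit at a time. □

Whenever a set of tokens or links can compute ORs, it can compute the minimum of $b$-bit strings with $b$ ORs, starting at the most significant bit. We use this throughout.

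### A.2 Two players simulate a soft transformer

Consider inputs $G_{x,y}$, where Alice knows $x$ and Bob knows $y$. Suppose the presence and initial state of each token are fixed, depend only on $x$, or depend only on $y$. Measure distances in the union of all the token graphs.

Call the family *separated* if every token can be assigned an owner so that it is at distance more than $L$ from all tokens depending on the other player's input. For networks without local layers, we only require that each player owns the tokens depending on their own input.

**Lemma A.2.** *If an $(h,\beta)$-transformer expresses $\varphi$ at precision $p$ on a separated family, the players can decide $\varphi$ with $O(Lw^2D^{h+1}\log n)$ bits of communication, where $D$ is as in Theorem 4.3.*

*Proof.* **Effective precision.** On polynomially bounded states, every layer is $n^{O(1)}$-Lipschitz in the maximum norm over all tokens and coordinates. For attention layers, this holds because softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$.

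Put $b=\min\{p,CL\log n\}$ for a large constant $C$. We claim that in every $b$-run the states are polynomially bounded, global queries and keys lie in $[-2\beta,2\beta]^h$, and the output is on the correct side of $1/2$. If $b=p$, this is the hypothesis. Otherwise, induction shows that after $t$ layers the run is within $n^{O(t)}2^{-b}$ of the exact run, which proves the claim for large $C$. It therefore suffices for the players to produce one $b$-run.

**A global head.** Write $q_z,k_z,v_z$ for the query, key and value of token $z$, and let $\Gamma=4h\beta^2$. For every multi-index $\alpha\in\mathbb N^h$ with $|\alpha|<D$, each player announces
$$\sum_{z\text{ owned by the player}}k_z^\alpha\,(v_z,1),$$
rounded to a multiple of $2^{-D}$. These are at most $(w+1)D^h$ numbers of $O(D\log n)$ bits each.

For any query $q$, weighting the announcements by $q^\alpha/\alpha!$ and summing approximates the numerator and denominator of (1). Logits have magnitude at most $\Gamma$. If $D\ge2e\Gamma$, truncating one exponential therefore costs at most $e^\Gamma\Gamma^D/D!\le e^\Gamma2^{-D}$. Rounding costs at most $2e^\Gamma2^{-D}$, since $\sum_\alpha|q^\alpha|/\alpha!\le e^{2h\beta}\le e^\Gamma$.

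The true denominator is at least $e^{-\Gamma}$, and the true quotient has magnitude $n^{O(1)}$. The quotient is thus computed with error $n^{O(1)}e^{2\Gamma}2^{-D}$. For a suitable $D=O(b+\Gamma+\log n)$, this is at most $2^{-b}/w$.

**The protocol.** Consider the run that uses these approximations in global layers and is exact elsewhere. It is a $b$-run. By induction, after $t$ layers each player knows the state of every token at distance more than $t$ from those depending on the other's input. Indeed, a local layer needs only the neighboring states, and a global layer needs only the token's own state and the announcements. Without local layers, the set of known tokens never shrinks.

Both players can therefore make all their announcements. The owner of vertex 1 reports the answer. □

**Proof of Theorem 4.3.** Equality and disjointness of $m$-bit strings both need $\Omega(m)$ bits of deterministic communication (Kushilevitz & Nisan, 1997). Put $\ell=2L+2$, or $\ell=2$ if there are no local layers. We may assume $\ell\le n/100$, since otherwise the claim is immediate.

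Take $m=\lfloor n/(4\ell+1)\rfloor$. For each $i\in\mathbb Z_m$, take paths $P_i,Q_i,R_i,S_i$ with $\ell,\ell+1,\ell,\ell$ vertices. Lengthen one $S_i$ so that there are $n$ vertices in total. Alice adds edges between left ends and Bob adds edges between right ends, as follows.

| Own $i$-th bit | Alice joins | Bob joins |
|---|---|---|
| 0 | $S_{i-1}$ to $P_i$, and $Q_i$ to $R_i$ | $P_i$ to $Q_i$, and $R_i$ to $S_i$ |
| 1 | $S_{i-1}$ to $R_i$, and $P_i$ to $Q_i$ | $Q_i$ to $R_i$, and $P_i$ to $S_i$ |

The graph is 2-regular. If $x_i=y_i$, the route from $S_{i-1}$ to $S_i$ traverses all of $P_i,Q_i,R_i$. If $x_i\ne y_i$, then $Q_i$ and one of $P_i,R_i$ form a separate cycle of odd length $2\ell+1$. Each property in cases 1 and 2 therefore holds exactly when $x=y$. Cutting every path in the middle shows that the family is separated.

For case 3, divide the fixed path into $m=\lfloor n/(2\ell+3)\rfloor$ blocks followed by blank vertices. Block $i$ consists of a vertex $u_i$, then $\ell$ blank vertices, a vertex $v_i$, a vertex labeled $\#$, and $\ell$ more blank vertices. Label $u_i$ with $a$ if $x_i=1$ and $v_i$ with $b$ if $y_i=1$, and leave them blank otherwise. The MSO property "some subpath avoiding $\#$ contains both $a$ and $b$" holds exactly when $x$ and $y$ intersect. Giving Alice the tokens closer to the $u_i$ than to the $v_i$ separates the family.

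In all cases, Lemma A.2 gives $Lw^2D^{h+1}\log n=\Omega(n/\ell)$. □

### A.3 Softmax layers cancel their own blur

**Proof of Theorem 4.4.** For $g=1$, use $T$ rounds. In round $\tau$, a uniform global head averages the bit "I write to cell $\tau$", and a ramp distinguishes $0$ from at least $1/N$. This works at precision $2\log_2n$.

Now let $g\ge2$. We may assume that a designated *reference token* does not write. To arrange this, run the construction twice, silencing vertex 1 and then vertex 2, and take the OR of the results.

**Packing.** Let $I=\{0,\dots,g-1\}$. Index the cells by $(\tau,a,j)\in[T]\times I^h\times[g]$, and let $c_{\tau,a,j}\le N$ count the writers to a cell. With $B=4(k+1)n+1$, define
$$u_\tau(a)=\sum_{j=1}^g c_{\tau,a,j}B^{-j}\in[0,1/4].$$
A writer prepares its contribution $B^{-j}$ by $g$ gated divisions by $B$. Our goal is to deliver $u_\tau(a)$ to the readers of the cells $(\tau,a,\cdot)$.

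**One transmission.** Suppose each token has at most one real value to send to a location $(\tau,a)$, and at most one location $(\tau',a')$ to read. It uses key $a/g$ and query $a'/g$. Tokens with nothing to send, including the reference token, use key $0$.

The transmission has $T$ rounds, each with one global head whose values have two coordinates. In round $\tau$, the first coordinate is the token's value if it sends at time $\tau$, and $0$ otherwise. The second is $1$ for the reference token and $0$ for all others. A reader stores the output of its own round by gating.

Let $A$ be the $g\times g$ matrix with $A_{ab}=\exp(ab/g^2)$, and let $v_\tau(a)$ be the sum of the values sent to $(\tau,a)$. The reader has stored
$$\frac1Z\Big(\big(A^{\otimes h}v_{\tau'}\big)(a'),\ 1\Big),\qquad 1\le Z\le Ne^h.$$
After the last round, it divides the first coordinate by the second. Thus a transmission applies $A^{\otimes h}$ to all $T$ arrays, using $\widetilde O(T)$ layers and one division.

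**Conditioning.** The matrix $A$ is the Vandermonde matrix of the points $z_a=e^{a/g^2}\in[1,3]$, which are at least $g^{-2}$ apart. The entries of $A^{-1}$ are coefficients of the Lagrange polynomials $\prod_{j\ne a}(z-z_j)/(z_a-z_j)$, so they have magnitude at most $(4g^2)^g$. Hence, for some integer $s=O(g\log g)$, all absolute row sums of
$$C=2^{-s}A^{-(h+1)}$$
are at most 1. Let $C_i$ denote $C$ acting on coordinate $i$ of an array indexed by $I^h$.

**Relays.** Assign to each triple $(\tau,a,b)\in[T]\times I^h\times I$ its own vertex token, other than 1 and 2. This is possible because $Tg^{h+1}\le n/2$. The embedding of this *relay* contains the triple and the $h$ numbers $C_{a_i,b}$.

We make $h+1$ transmissions. The original writers send in the first, and the original readers read in the last. In transmission $i\le h$, relay $(\tau,a,b)$ reads at time $\tau$ from the grid point obtained by replacing $a_i$ with $b$. It multiplies the result by $C_{a_i,b}$ and sends the product to $(\tau,a)$ in transmission $i+1$.

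Values sent to the same location add up, so attention itself performs the sum over $b$. The array sent in transmission $i+1$ is therefore $C_iA^{\otimes h}$ times the array sent in transmission $i$. Since $C$ commutes with $A$, the original readers receive their entries of
$$C_1\cdots C_h\,(A^{\otimes h})^{h+1}u_\tau=(CA^{h+1})^{\otimes h}u_\tau=2^{-hs}u_\tau.$$
They recover $u_\tau(a)$ by $hs$ doublings. All intermediate values are polynomially bounded, because $A^{\otimes h}$ has row sums at most $(eg)^h$ and $h$ is fixed.

The procedure uses constantly many products and divisions in sequence. If each has error $2^{-E}$, the recovered value has error $n^{O(1)}2^{hs-E}$. For a suitable $E=O(g\log n)$, this is at most $B^{-g}/8$.

**Unpacking.** We use bit extraction as in Bartlett et al. (1998). After multiplication by $B$, the number lies in $[d-1/8,\,d+3/8]$, where $d=c_{\tau,a,1}$ is its leading digit. Determine the bits of $d$ from the top down. Bit $t$ is given by a ramp that rises between $2^t-1/2$ and $2^t-1/4$, and we subtract $2^t$ if it is set. This removes the leading digit in $O(\log n)$ layers.

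Repeat this $g$ times. The error grows by a factor $B$ each time and so never exceeds $1/8$. Each reader records whether its own digit is nonzero. The real registers are then cleared.

**Depth and precision.** Outside the rounds of the transmissions there are $\widetilde O(g)$ layers, so the depth is $\widetilde O(T+g)$.

Compare a $p$-run with the exact run, and let $\delta$ be their current distance. Each of those $\widetilde O(g)$ layers changes $\delta$ to at most $n^{O(1)}(\delta+2^{-p})$. The same bound holds for all $T$ rounds of a transmission together. During these rounds bits are restored, outgoing values are only copied, and each receiving register only accumulates gated outputs, so errors add up without compounding.

Thus $\delta\le2^{\widetilde O(g)-p}$ throughout. For $p\ge g\log^cn$ with $c$ large, the output bits are correct, states remain polynomially bounded, and queries and keys remain in $[-1,1]^h$. □

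### A.4 A small memory suffices for connected components

In a *component step*, some links are flagged and each token holds a string of polylogarithmic length. Every token learns the least string in its component of the flagged subgraph.

**Lemma A.3.** *For $1\le r\le n$, a component step can be performed with $\widetilde O(r)$ circuit and neighbor steps and polylogarithmically many memory steps of size $O(n/r)$.*

*Proof.* All distances refer to the flagged subgraph.

**Clusters.** We use the ruling set of Awerbuch et al. (1989). Initially every token is a leader. For each identifier position in turn, the leaders with bit 0 flood a signal to distance $2r$, and every leader with bit 1 that receives it resigns. The surviving leaders are pairwise more than $2r$ apart, and every token is within distance $O(r\log n)$ of one.

Grow clusters by letting each unassigned token repeatedly adopt the least leader identifier among its assigned neighbors. The clusters are connected and have radius $O(r\log n)$, so they can compute minima by flooding. A cluster adjacent to no other cluster is a component and is finished. Call the others *open*. The radius-$r$ balls around their leaders are disjoint and contain at least $r$ tokens each. There are therefore at most $M=\lfloor(k+1)n/r\rfloor$ open clusters.

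**Addresses.** We replace the leader identifiers of open clusters by their ranks, one bit at a time. Suppose their tokens know the rank $\rho\in\{0,\dots,M-1\}$ of their $j$-bit prefix among the prefixes in use. They write to cell $2\rho+b$, where $b$ is the next bit.

Assign the $2M$ cells to vertex tokens, $O(1)$ cells to each. These tokens read which cells are occupied and compute prefix sums in $O(\log n)$ doubling rounds, exchanging numbers through the memory bit by bit. They then publish the sums, from which the open clusters read their new ranks.

**Merging.** We follow Hirschberg et al. (1979). Start with each open cluster as a group, named by its rank. A group computes minima through the cell with its name. Every group that has an adjacent group points to the one with the least name. The only cycles of pointers have length two, and we make the smaller name on each a root. After $O(\log n)$ rounds of pointer jumping through the memory, every group adopts the name of its root.

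This at least halves the number of groups in each unfinished component. After $O(\log n)$ repetitions the groups are the components, and one more minimum completes the step. □

### A.5 Connected components suffice for MSO

Label each token by its kind and its vertex label. The token graph $H_0$ is a subdivision of $G$, so it has treewidth at most $k$. The sentence $\varphi$ translates into a sentence about $H_0$ that quantifies only over vertices and vertex sets. Let $q$ be its quantifier rank, and put $t=2k+2$.

A *piece* is a graph with an ordered list of at most $t$ boundary vertices, whose other vertices, called *inner*, are labeled. Its *type* is the set of MSO sentences of rank at most $q$ that it satisfies, with the boundary vertices as constants. We use three known facts.

- **(F1)** There are finitely many types. If a piece is glued to a labeled graph along its boundary, replacing it by a piece of the same type preserves all sentences of rank at most $q$ (Courcelle, 1990; Makowsky, 2004).
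- **(F2)** For all sufficiently large $\theta$, depending only on $q$, $t$ and the label set, gluing any number $m\ge\theta$ of copies of a piece along their boundary gives the same type as gluing $\theta$ copies (see Elberfeld et al., 2016).
- **(F3)** In every infinite sequence of graphs of treewidth at most $k$ with the same number of ordered boundary vertices, some graph is a rooted minor of a later one. *Rooted* means that the branch set of the $i$-th boundary vertex contains the $i$-th boundary vertex (Robertson & Seymour, 1990; 2010).

**Lemma A.4.** *There is a constant $R\ge1$ such that every piece of treewidth at most $k$ with more than $R$ inner vertices has a rooted minor with fewer vertices which, suitably labeled, has the same type.*

*Proof.* Otherwise there are counterexamples of strictly increasing size. By (F1), infinitely many have the same boundary size and type. By (F3), one of these is, ignoring labels, a rooted minor of a later one. This is a contradiction. □

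Fix $\theta\ge R+t$ as in (F2). Let $J$ be the number of isomorphism classes of pieces with at most $R$ inner vertices, and put $R'=2(t+5\cdot2^t\theta JR)$.

A *pocket* of a labeled graph $H$ is a connected set $X$ of at most $R'$ vertices with at most $t$ neighbors outside $X$. Its piece consists of $X$, these neighbors as boundary, and the edges with an end in $X$. The pocket is *small* if $|X|\le R$, and *large* otherwise. Two pockets are *twins* if they have the same neighborhood and their pieces are isomorphic by a map fixing it pointwise. We call $H$ *trimmed* if every twin class of small pockets has at most $\theta$ members.

**Lemma A.5.** *A trimmed graph of treewidth at most $k$ with $\nu\ge R'$ vertices has at least $\nu/(2R')$ large pockets.*

*Proof.* Take a rooted binary tree decomposition of width at most $k$. Repeatedly mark a lowest node whose subtree contains more than $R'$ uncovered vertices, and declare these vertices covered. This marks at most $\nu/R'$ nodes. Closing under lowest common ancestors at most doubles their number.

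Let $S$ be the union of the marked bags, so $|S|\le t\nu/R'$. By the choice of lowest nodes, every component of $H-S$ has at most $R'$ vertices. Deleting the marked nodes leaves at most $4\nu/R'+1\le5\nu/R'$ subtrees, each adjacent to at most two marked nodes. Hence all components of $H-S$ are pockets, and they have at most $5\cdot2^t\nu/R'$ distinct neighborhoods.

Since $H$ is trimmed, the small components with a given neighborhood contain at most $\theta JR$ vertices. By the choice of $R'$, the set $S$ and the small components together contain at most $\nu/2$ vertices. The remaining vertices lie in large pockets of size at most $R'$. □

**Lemma A.6.** *The sentence $\varphi$ can be decided with polylogarithmically many circuit steps, neighbor steps, component steps, and memory steps of size one.*

*Proof.* We maintain a labeled minor $H$ of $H_0$ that satisfies the same sentences of rank at most $q$. Every link is marked as contracted, kept or deleted. The kept links represent the edges of $H$, possibly with repetitions. Every surviving token stores the data of its branch set, including its label and its name, which is its least identifier.

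With neighbor steps and one component step on the contracted links, each vertex of $H$ can take a minimum over its incident edges. By repeating this, it can list any constant number of its neighbors and copy their data. All vertices of pockets have degree less than $R'+t$. Constantly many such operations therefore let each vertex learn all pockets containing it, together with their pieces.

Each phase of the algorithm first trims $H$ and then shrinks it.

**Trimming.** Call a vertex *high* if its degree is at least $R+t$. A *bud* is a small pocket all of whose neighbors are high. Small pockets contain no high vertex, so buds are components of the graph obtained by deleting the high vertices. In particular, they are pairwise disjoint and nonadjacent.

From every twin class of buds, delete all but the $\theta$ with the least names, where a bud is named by its least vertex. By (F1) and (F2), this preserves the invariant. A surviving vertex that loses a neighbor retains at least $\theta$ neighbors, so it remains high, and no new buds arise.

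The result is trimmed. Indeed, more than $\theta$ small twin pockets with neighborhood $W$ would be distinct components of $H-W$. Every vertex of $W$ would then be high, and these pockets would be buds.

It remains to carry out the deletion with small memory. Describe a class by its sorted neighborhood and its isomorphism class. The at most $J$ classes with empty neighborhood are handled by global minima, using one memory cell. The others are handled in rounds. Put $\kappa=2Jt(k+2^k)$. In each round, every high vertex selects its $\kappa$ least unhandled adjacent classes, or all of them if there are fewer, and announces the $\theta$ least bud names in each. It can do so because it is adjacent to every bud of those classes.

We claim that a round handles at least half of the $m$ remaining classes. Let $U$ be the set of vertices adjacent to more than $\kappa$ of them, so $|U|\le tm/\kappa$. A class stays unhandled only if its neighborhood lies in $U$.

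To count such neighborhoods, pick one bud for each and start with the edgeless graph $F$ on $U$. Go through the chosen buds. If a neighborhood contains two vertices not yet adjacent in $F$, join them, using a path through that bud. Then $F$ is a minor of $H$ and is $k$-degenerate. It has at most $k|U|$ edges and at most $2^k|U|$ nonempty cliques. Every neighborhood either created an edge or is a clique. So at most $J(k+2^k)|U|\le m/2$ classes stay unhandled, and $O(\log n)$ rounds suffice.

**Shrinking.** Two large pockets *conflict* if they intersect or are adjacent. The conflict graph has bounded degree, since pockets have bounded size and consist of vertices of bounded degree. Identify each pocket by its sorted list of names. A maximal independent set in a bounded-degree graph with $O(\log n)$-bit identifiers can be found deterministically in $O(\log^*n)$ rounds of neighbor communication and elementary bit operations (Goldberg et al., 1988). Each round takes constantly many of our minimum operations.

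Replace the piece of every selected pocket by the smaller piece of Lemma A.4, read from a finite table. Each affected link learns its new mark from an end in the pocket, and component steps distribute the new names and labels. Boundary vertices keep their labels. The selected pockets are disjoint and nonadjacent, so the result is again a minor, and (F1) preserves the invariant.

By Lemma A.5 and the bounded degree of the conflict graph, a phase removes a constant fraction of the vertices unless fewer than $R'$ remain. After $O(\log n)$ phases, $H$ has constant size. Global minima then list its vertices, labels and edges to all tokens, and a finite table gives the answer. □

### A.6 Proofs of the main results

**Proof of Theorem 4.2.** By Lemmas A.1, A.3 and A.6, it suffices to use $\widetilde O(r)$ layers together with polylogarithmically many memory steps of size $O(n/r)$. A memory step can be split into smaller ones by partitioning its cells. With $c$ from Theorem 4.4, put
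$$g=\max\Big\{1,\Big\lfloor\min\big\{p/\log^cn,\ n^{1/(h+3)}\big\}\Big\rfloor\Big\},\qquad r=T=\Big\lfloor\sqrt{n/g^{h+1}}\Big\rfloor.$$
Then $g\le T$, $Tg^{h+1}\le n/2$ and $n/r=O(Tg^{h+1})$. By Theorem 4.4, each memory step takes $\widetilde O(T)$ layers. The total depth is $\widetilde O(T)$, which is (2).

Without local layers, take $r=1$ and use the second part of Lemma A.1. This leaves polylogarithmically many memory steps of size $O(n)$. Choose $g$ as above with $n^{1/(h+2)}$ in place of $n^{1/(h+3)}$, and let $T=\lfloor n/(2g^{h+1})\rfloor$. The depth is $\widetilde O(T+g)$, which is (3).

For optimality, a soft transformer with fixed $h$ has $D=\widetilde O(\min\{p,L\})$ in Theorem 4.3. Hence both $L^2p^{h+1}$ and $L^{h+3}$ are $\widetilde\Omega(n)$. Without local layers, both $Lp^{h+1}$ and $L^{h+2}$ are $\widetilde\Omega(n)$. □

**Proof of Corollary 5.2.** If $L$ and $w$ are polylogarithmic, Theorem 4.3 gives $D^{h+1}=\widetilde\Omega(n)$ with $D=\widetilde O(1+h\beta^2)$. This implies both lower bounds.

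For the upper bound, it suffices as above to perform a memory step of size $O(n)$ in polylogarithmic depth. Write addresses with $u=O(\log n/\log\log n)$ digits in base $\lambda=\lceil\log_2n\rceil$. By table lookup, encode each digit $d$ as the point at angle $2\pi d/\lambda$ on the circle of radius $\lambda^2$.

A writer's key is its encoded address followed by $u$ zeros. A reader's query is its encoded address followed by $u$ copies of $\lambda^2$. A non-writer's key consists of $2u$ zeros followed by $u$ copies of $\lambda^2$. Writers have value 1 and non-writers have value 0. As in Section A.3, we may assume that some token does not write.

Non-writers and matching writers receive the logit $u\lambda^4$. Every other logit is smaller by at least $\lambda^4(1-\cos(2\pi/\lambda))\ge8\lambda^2$. The output is therefore at least $1/N$ if a matching writer exists, and at most $Ne^{-8\lambda^2}$ otherwise. A ramp separates these cases at logarithmic precision. The head dimension is $3u$, and $\beta=2\lambda^2$ suffices. □
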